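# Strictly positive MTP₂ laws: graphical implications without faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider MTP₂ laws with a continuous, strictly positive density on a product of finite sets and open intervals. We prove that the conditional independence model of such a law is an intersection of separation models of undirected graphs, and that every such intersection arises after conditioning on one additional variable. The implications valid for these laws are therefore exactly those valid for graphs. A single graph need not suffice: a four-bit example contradicts the faithfulness theorem of Fallat et al. (2017). We determine the concentration graphs on which every such law is faithful. We also show that these independence models have no finite universal axiomatization, and that deciding whether prescribed independences and dependences can be realized is NEXP-complete. The last two results hold already for binary variables.

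## 1 Statements and relation to earlier work

Let $V$ be a finite set. Each state space $\mathcal X_v$ is a nonempty finite subset of $\mathbb R$ or an open interval, with counting or Lebesgue measure. Write $\mathcal P(V)$ for the laws, on any such product, whose density $p$ is continuous, everywhere positive and MTP₂:
$$p(x\wedge y)\,p(x\vee y)\ge p(x)\,p(y).$$
Write $\mathcal B(V)$ for the subclass with every $\mathcal X_v=\{0,1\}$.

A *statement* $A\perp B\mid C$ involves disjoint subsets of $V$. The model $\mathcal I(p)$ consists of the statements that hold as conditional independences. For a graph $H$ on $V$, the model $\mathcal I(H)$ consists of those in which $C$ separates $A$ from $B$. The *concentration graph* $G$ of $p$ joins $u$ and $v$ when they are dependent given all other variables. The law is *faithful* if $\mathcal I(p)=\mathcal I(G)$.

Fallat et al. [2, Section 6] assert faithfulness for a class that contains $\mathcal P(V)$. This assertion is false. On four bits, take
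$$\log p(x)=\text{const}+(1-x_4)x_1x_2+x_4x_2x_3+2x_4(x_1+x_2+x_3).\tag{1}$$
The conditional log odds ratios are $1-x_4$ for the pair $12$, $x_4$ for $23$, zero for $13$, and at least one for pairs containing $4$. So $p$ is MTP₂, and its concentration graph contains the path $1,2,3$. Each value of $x_4$ switches off one edge of that path, and hence $1\perp3\mid4$.

Moreover $1\perp3\mid\{2,4\}$ holds, while $1\perp2\mid4$ and $2\perp3\mid4$ both fail. Thus (1) also contradicts the singleton-transitivity part of [2, Theorem 5.3].

The following theorem replaces faithfulness.

**Theorem 1.**

(a) For every $p\in\mathcal P(V)$ there are graphs $H_1,\dots,H_r$ on $V$, each a path together with isolated vertices, such that
$$\mathcal I(p)=\mathcal I(H_1)\cap\dots\cap\mathcal I(H_r).$$

(b) Conversely, for any graphs $H_1,\dots,H_r$ on $V$ there is a finite-state law in $\mathcal P(V\sqcup\{k\})$ under which a statement $A\perp B\mid C\cup\{k\}$ holds exactly when $C$ separates $A$ from $B$ in every $H_s$.

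(c) A list of statements implies another statement throughout $\mathcal P(V)$ if and only if it does so throughout $\mathcal B(V)$, if and only if it does so for separation in every graph on $V$. Deciding this is coNP-complete.

The next theorem identifies the graphs on which the original assertion is right.

**Theorem 2.** Every law in $\mathcal P(V)$ with concentration graph $G$ is faithful if and only if no vertex of $G$ forms a triangle with each of two different edges of an induced path. When this condition fails, there is an unfaithful binary law with concentration graph $G$.

Without the additional variable in Theorem 1(b), it is much harder to say which intersections occur. By an *axiom* we mean a universally quantified Boolean combination of finitely many statements, with arguments built from variables for subsets or elements of $V$. Disjunctions are allowed.

**Theorem 3.** The following hold for the class $\mathcal P$ and also for the class $\mathcal B$, with $V$ allowed to vary.

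(a) No finite list of axioms characterizes the independence models of the class.

(b) Given $V$ and two lists of statements, it is NEXP-complete to decide whether some law in the class satisfies every statement of the first list and none of the second.

Graph separation has a finite axiomatization in this sense [6], and its version of problem (b) is in NP. Since NP $\ne$ NEXP, no class of polynomial-size diagrams that can be recognized and queried in polynomial time has exactly the models of $\mathcal P$, or exactly those of $\mathcal B$.

Our starting point is the note [1], which identifies binary MTP₂ laws having finite unary and edge factors with limits of positive attractive Ising laws. In such a limit, conditioning can freeze a variable and so disable its edges. Example (1) disables edges without using zeros. Section 7 returns to the laws of [1] and shows that Theorem 1 needs strict positivity.

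The unconditional block decomposition behind Lemma 4 is [2, Theorem 5.5]. We reprove it so that nothing rests on singleton-transitivity. Upward stability, also due to [2], is unaffected by (1). The singleton-transitivity and faithfulness assertions are restated in [3, Section 7.1], and we know of no published correction. Graphs that vary with the conditioning value belong to the theory of context-specific independence [7]; their occurrence in MTP₂ estimation is noted in [8].

For unrestricted discrete laws, conditional independence has no finite characterization [9], and implication is undecidable [10, 11]. Sullivant [12] proves the Gaussian analogue of the first result. Section 5 uses the general strategy of [9, 12], an obstruction that boundedly many statements cannot detect, with a different construction. Niepert, Van Gucht and Gyssens [13] give a complete calculus for stable statements over all discrete laws. None of these results determines the implications or models of strictly positive MTP₂ laws. Our comparison with the literature is limited to the works cited.

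## 2 Separation within a context

Put $f=\log p$. For distinct $u,v$, a *$uv$-difference* is a number
$$f(s',t',x)-f(s',t,x)-f(s,t',x)+f(s,t,x),$$
where $s<s'$ in $\mathcal X_u$, $t<t'$ in $\mathcal X_v$, and $x\in\mathcal X_{V\setminus\{u,v\}}$. A positive density is MTP₂ exactly when all these differences are nonnegative [4; 2, Proposition 3.5]. We call a positive one a *witness* for $uv$.

A *context* is a point $z\in\mathcal X_C$ for some $C\subseteq V$. Let $\Gamma_z$ be the graph on $V\setminus C$ whose edges are the pairs having a witness with $x_C=z$. Write $\Gamma$ when $C=\varnothing$. We use two facts repeatedly.

**(F1)** Extending a context can only delete vertices and edges.

**(F2)** With $x_C=z$ fixed, the $uv$-differences can depend on $x_w$ only if $w$ is adjacent in $\Gamma_z$ to both $u$ and $v$.

For (F2), the change caused by moving $x_w$ is a difference of two $uw$-differences, and also a difference of two $vw$-differences.

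**Lemma 4.** For $p\in\mathcal P(V)$, the statement $A\perp B\mid C$ fails if and only if $\Gamma_z$ contains a path from $A$ to $B$ for some $z\in\mathcal X_C$.

*Proof.* We need three standard results.

- MTP₂ is preserved by marginalization and by nondecreasing coordinate maps with finitely many values [2, Propositions 3.2 and 3.4].
- MTP₂ vectors are associated [4].
- Two subvectors of a square-integrable associated vector are independent if all covariances between them vanish [5; 2, Theorem 3.7].

First let $C=\varnothing$. We show that marginal dependence is transitive. Let $u,v,w$ be distinct, with $X_v$ dependent on each of $X_u$ and $X_w$. Each dependence is detected by a pair of half-lines. So there are nondecreasing coarsenings $Y_u,Y_v,Y_w$ retaining both dependences, with $Y_u,Y_w$ binary and $Y_v$ taking at most three values.

This triple is MTP₂. Hence $\alpha=E[Y_u\mid Y_v]$ and $\beta=E[Y_w\mid Y_v]$ are nondecreasing functions of $Y_v$, and neither is constant. Therefore
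$$\operatorname{Cov}(Y_u,Y_w)=E\operatorname{Cov}(Y_u,Y_w\mid Y_v)+\operatorname{Cov}(\alpha,\beta)>0.$$

Thus $V$ splits into classes, with dependent pairs inside each class and independent pairs across classes. The third standard result, applied to the variables $\arctan X_v$, makes each class independent of its complement. Differences across classes then vanish almost everywhere, and by continuity everywhere. So no edge of $\Gamma$ joins two classes.

Conversely, $f$ is a sum of functions on the components of $\Gamma$, so these components are mutually independent. The components are therefore exactly the classes. This proves the case $C=\varnothing$.

In general, for almost every $z\in\mathcal X_C$ the conditional law belongs to $\mathcal P(V\setminus C)$ and has graph $\Gamma_z$. The statement thus fails exactly when the contexts admitting a path have positive probability. These contexts form an open set, by continuity. It has positive probability whenever it is nonempty. ∎

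In particular, $\Gamma$ is the concentration graph, and separation in $\Gamma$ implies conditional independence.

## 3 The chain behind a dependence

**Lemma 5.** Let $p\in\mathcal P(V)$, and suppose $a\perp b\mid C$ fails. Then there is a sequence of distinct elements of $V\setminus C$, beginning with $a$ and ending with $b$, with the following property. If $u$ precedes $v$ and $D\subseteq V$ avoids the segment from $u$ to $v$, then $u\perp v\mid D$ fails.

*Proof.* By Lemma 4 we can choose a maximal set $C'\supseteq C$, avoiding $a$ and $b$, such that $a$ and $b$ are connected in $\Gamma_z$ for some $z\in\mathcal X_{C'}$. Fix such a $z$ and put $S=V\setminus C'$. Adjacency and distance refer to $\Gamma_z$.

Let $P=(v_0,\dots,v_m)$ be any shortest path from $a$ to $b$, and let $c\in S$ lie outside $P$. By maximality, extending $z$ by any value of $x_c$ deletes some edge of $P$. No edge is deleted by every value, since each edge has a witness. By (F2), an edge can be deleted only if both its ends are adjacent to $c$. So at least two edges of $P$ have both ends adjacent to $c$.

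Because $P$ is shortest, the indices of any two neighbors of $c$ on $P$ differ by at most two. The two edges must therefore be $v_{i-1}v_i$ and $v_iv_{i+1}$, for some $0<i<m$. It follows that $c$ is adjacent to $v_i$, that replacing $v_i$ by $c$ gives another shortest path, and that $c$ has distance $i$ from $a$.

Let $L_i$ be the set of vertices at distance $i$ from $a$. We have shown that
$$S=L_0\sqcup\dots\sqcup L_m,\qquad L_0=\{a\},\qquad L_m=\{b\}.$$
The replacement argument applies to every shortest path. Replacing vertices one at a time, every choice of one vertex from each layer is a shortest path. Applying the argument to these paths shows that each layer is a clique.

List $S$ in order of distance from $a$, breaking ties arbitrarily. Let $u\in L_i$ precede $v\in L_j$, and let $D$ avoid their segment. If $j\le i+1$, then $uv$ is an edge. Any witness for it gives a context on $D$ retaining that edge, and Lemma 4 applies.

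If $j\ge i+2$, put
$$I=\{u,v\}\cup L_{i+1}\cup\dots\cup L_{j-1}.$$
This set avoids $D$. Choose a shortest path with $v_i=u$ and $v_j=v$. All common neighbors of $v_h$ and $v_{h+1}$ lie in $L_h\cup L_{h+1}$.

Extend $z$ to $V\setminus I$ as follows. On $L_i\setminus\{u\}$, use the values of a witness for $v_iv_{i+1}$ in the context $z$. On $L_j\setminus\{v\}$, use those of such a witness for $v_{j-1}v_j$. Assign the remaining coordinates arbitrarily. By (F2), every edge of the path from $u$ to $v$ survives. Restricting this context to $D$ keeps the path, by (F1), and Lemma 4 finishes the proof. ∎

*Proof of Theorem 1.* (a) Suppose $A\perp B\mid C$ fails. By Lemma 4, so does $a\perp b\mid C$ for some $a\in A$ and $b\in B$. Let $H$ join consecutive terms of the sequence in Lemma 5 and leave other vertices isolated. That lemma gives $\mathcal I(p)\subseteq\mathcal I(H)$, and $C$ does not separate $A$ from $B$ in $H$. Take one such graph for each failing statement, together with the edgeless graph.

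(b) Let $x_v\in\{0,1\}$ for $v\in V$ and $x_k\in\{1,\dots,r\}$. Up to a constant, set
$$f(x)=\sum_{uv\in E(H_{x_k})}x_ux_v+|V|\,x_k\sum_{v\in V}x_v .$$
Every $kv$-difference is at least $|V|-(|V|-1)>0$, and the other differences are nonnegative. A context on $C\cup\{k\}$ with $x_k=s$ has graph $H_s-C$. Now apply Lemma 4.

(c) An implication valid for graph models is valid for their intersections, hence on $\mathcal P(V)$ and $\mathcal B(V)$. Conversely, Lemma 4 shows that the binary law proportional to $\exp\sum_{uv\in E(H)}x_ux_v$ has model $\mathcal I(H)$.

A graph certifies a false implication, so the problem is in coNP. For hardness we use the NP-complete betweenness problem [14]. Given a finite set $W$ and triples $(u,v,w)$ of distinct elements, it asks for a linear order placing $v$ between $u$ and $w$ in every triple.

Add two vertices $a,b$. Take as premises $a\perp b\mid w$ for every $w\in W$, and $u\perp w\mid v$ for every triple. Take $a\perp b$ as the conclusion. A suitable order gives a path from $a$ to $b$ that refutes this implication. Conversely, in a refuting graph, any path from $a$ to $b$ visits all of $W$, and the remaining premises force a suitable order. ∎

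## 4 Graphs that force faithfulness

For an edge $e=uv$, write $x_e=x_ux_v$.

*Proof of Theorem 2.* Assume the condition, and suppose $C$ does not separate $A$ from $B$ in $G$. A shortest path from $A$ to $B$ in $G-C$ is induced in $G$. For each of its edges $e$, let $N_e$ be the set of common neighbors of the ends of $e$. These sets are pairwise disjoint by hypothesis.

Choose a point that agrees on each $N_e$ with a witness for $e$, and let $z$ be its restriction to $C$. By (F2), the whole path lies in $\Gamma_z$. So $A\perp B\mid C$ fails, and the law is faithful.

Conversely, let $k$ form a triangle with each of two different edges $e,e'$ of an induced path $P$. Then $k\notin P$. On binary variables, put
$$f(x)=(1-x_k)x_e+x_kx_{e'}+2\sum_{g\in E(G)\setminus\{e,e'\}}x_g .$$
The differences are $1-x_k$ on $e$, $x_k$ on $e'$, at least one on the other edges, and zero on nonedges. So the law is MTP₂ with concentration graph $G$. Every context on $V\setminus P$ deletes $e$ or $e'$. The ends of $P$ are therefore independent given $V\setminus P$, although that set does not separate them. ∎

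The condition covers all triangle-free graphs. Two kinds of laws in $\mathcal P(V)$ are faithful whatever their graph.

- If $f$ is a sum of pair terms, its differences do not depend on the context.
- If $f$ is real analytic on a product of open intervals, each witness remains positive for almost every value of $x_C$.

In both cases $\Gamma_z=G-C$ for some $z$. So the uses of faithfulness for attractive Ising laws and Gaussian MTP₂ laws remain valid.

## 5 No finite list of axioms

**Lemma 6.** For each $r\ge1$ there are a set $V$ and a set $\mathcal M$ of statements on $V$ such that:

(i) $\mathcal M$ is not the model of any law in $\mathcal P(V)$;

(ii) on any $r$ statements, $\mathcal M$ agrees with the model of some law in $\mathcal B(V)$.

*Proof.* Put $m=2r+1$ and start with the path
$$P=(a,a',w_0,\;u_1,v_1,w_1,\;\dots,\;u_m,v_m,w_m,\;b).$$
Add the vertices $K=\{k_1,\dots,k_m,\ell\}$. Join $k_j$ to $a$, $a'$, $v_j$ and every $u_i$ with $i\ne j$. Join $\ell$ to every vertex of $P$ except $a,a'$. Call this graph $G$. Let $\mathcal M$ consist of $\mathcal I(G)$, the statement $a\perp b\mid K$, and its symmetric version.

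(i) A law with model $\mathcal M$ has concentration graph $G$, and $a'\perp b\mid K$ fails for it. By Lemma 4, some context on $K$ retains all edges of $P$ from $a'$ to $b$. The ends of these edges have no common neighbor other than $\ell$. The common neighbors of $a,a'$ are $k_1,\dots,k_m$.

By (F2), we may reset the values at $k_1,\dots,k_m$ to those of a witness for $aa'$. This retains $aa'$ without losing any other edge of $P$. Then $a\perp b\mid K$ fails, a contradiction.

(ii) Fix $r$ statements. For each one $A\perp B\mid C$ that lies in $\mathcal I(G)$, split $V\setminus C$ into a side containing $A$ and a side containing $B$, with no edge across.

Such a split puts $k_j$ and $u_j$ on opposite sides for at most two indices $j$. Indeed, two indices $i\ne j$ with the same orientation would make $k_iu_j$ a crossing edge. Since $m>2r$, some index $j$ is split by none of the statements. Put $k=k_j$ and $G'=G+ku_j$. All the chosen separations of $G$ remain true in $G'$.

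Call $e_1=aa'$, $e_2=u_jv_j$ and $e_3=w_mb$ the special edges. Define a binary law by
$$f(x)=(1-x_k)x_{e_1}+(x_k+x_\ell)x_{e_2}+(1-x_\ell)x_{e_3}+2\sum_{g\in E(G')\setminus\{e_1,e_2,e_3\}}x_g .$$
Every nonspecial edge of $G'$ has all its differences at least one, and nonedges have zero differences. So the law is MTP₂ with concentration graph $G'$.

Any two of the three coefficients $1-x_k$, $x_k+x_\ell$, $1-x_\ell$ can be positive together, but all three cannot. Hence $a\perp b\mid K$ holds. The law therefore satisfies each chosen statement that lies in $\mathcal M$.

Now let $A\perp B\mid C$ lie outside $\mathcal M$, and take a shortest path $Q$ from $A$ to $B$ in $G-C$. We claim that $Q$ omits a special edge.

Suppose it contains all three. Being induced, it then contains no $k_i$ and does not contain $\ell$, so $Q=P$. Each vertex of $K$ gives a shortcut for $P$, and thus $C=K$. No interior vertex of $Q$ lies in $A\cup B$, so $A\cup B=\{a,b\}$. The statement would then belong to $\mathcal M$, which proves the claim.

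Some context on $C$ therefore retains all of $Q$, and the statement fails by Lemma 4. ∎

*Proof of Theorem 3(a).* Given finitely many axioms valid on $\mathcal B$, choose $r$ so that each mentions at most $r$ statements. By (ii), $\mathcal M$ satisfies every instance of each axiom. By (i), it is a model of neither class. ∎

## 6 Prescribing dependences

We first translate the realization problem into one about monotone functions on a cube. A *conflict system* consists of:

- a finite set $T$ with $|T|\ge2$;
- a disjoint finite set $J$ of *leaves*, each with a scope $U_j\subseteq T$;
- a list of *conflicts* $(i,j;F)$, with $i\ne j$ in $J$, $F\subseteq T$ and $|F|\in\{1,2\}$.

For each pair $\{t,t'\}\subseteq T$, the system must contain two designated *pair leaves* with scope $\{t,t'\}$. They conflict with each other for $F=\{t\}$ and for $F=\{t'\}$. Pair leaves occur in no conflict with $|F|=2$.

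An *$F$-face* of $\{0,1\}^T$ is a subcube whose free coordinates are $F$. A function *rises* on an edge of the cube if it is strictly larger at the upper end.

A *solution* assigns to each leaf a nonconstant, nondecreasing function $H_j:\{0,1\}^T\to\mathbb R$ depending only on $U_j$, subject to two conditions.

**(S1)** For each conflict $(i,j;F)$, the functions $H_i,H_j$ are not both nonconstant on any one $F$-face.

**(S2)** Of the two pair leaves on $\{t,t'\}$, one rises exactly on the two lower edges of $\{0,1\}^{\{t,t'\}}$, and the other exactly on the two upper edges. We call these types OR and AND.

**Lemma 7.** From a conflict system one can compute, in polynomial time, required independences and dependences on $V=T\cup J$ with two properties. A law in $\mathcal P(V)$ meeting the requirements yields a solution. A $\{0,1\}$-valued solution yields a law in $\mathcal B(V)$ meeting them.

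*Proof.* Write "rest" for all variables not otherwise named. The requirements are:

1. $i\perp j\mid\text{rest}$ for distinct leaves, and $j\perp t\mid\text{rest}$ for $t\in T\setminus U_j$.
2. Failure of $j\perp T\mid\text{rest}$ for every leaf $j$.
3. Failure of $j\perp t\mid\text{rest}$ for every pair leaf $j$ and every $t\in U_j$.
4. $i\perp j\mid V\setminus(F\cup\{i,j\})$ for every conflict $(i,j;F)$.

Use $x$ for the coordinates in $T$ and $y$ for those in $J$. Given a $\{0,1\}$-valued solution, put
$$f(x,y)=\sum_{j\in J}y_jH_j(x)+(|J|+1)\sum_{\{t,t'\}\subseteq T}x_tx_{t'} .$$
Every $tt'$-difference of $H_j$ is at least $-1$, so this law is MTP₂. Requirements 1–3 follow from Lemma 4. In a context for requirement 4, a path from $i$ to $j$ needs an edge from each of them to $F$. Condition (S1) excludes this.

Conversely, let $f$ be the log density of a law in $\mathcal P(V)$ meeting the requirements. For each requirement of type 2 choose a witness for some pair $jt$ with $t\in T$. For each of type 3 choose a witness for the named pair.

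Every coordinate takes at least two values among these witnesses. Denote its least and greatest such values by $0$ and $1$. All the witnesses then lie in the box between the corners $\mathbf 0$ and $\mathbf 1$. Define
$$H_j(x)=f(x,y)\big|_{y_j=1}-f(x,y)\big|_{y_j=0}.$$
By requirement 1, this depends only on $x_{U_j}$. By MTP₂, it is nondecreasing.

Enlarging the $y_j$-interval of a witness cannot decrease its value. So each chosen witness for $jt$ gives a segment in direction $t$, inside the box, along which $H_j$ increases. In particular $H_j(\mathbf 0)<H_j(\mathbf 1)$.

For a conflict $(i,j;\{t\})$, Lemma 4 shows that
$$H_i\text{ and }H_j\text{ are not both nonconstant on any line in direction }t.\tag{2}$$
Otherwise some context would retain the path $i,t,j$. This proves (S1) for $|F|=1$.

Next let $i,j$ be the pair leaves on $\{t,t'\}$, and consider the square of corners. Along each of its two maximal chains, each function rises at least once. By (2), each edge of the square therefore belongs to exactly one of the two functions, and the two edges of a chain belong to different functions.

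Suppose both edges in direction $t$ belonged to $H_i$. Then $H_i$ would be constant on both edges in direction $t'$. Monotonicity would give $H_i(0,\xi)<H_i(1,\xi)$ for every value $\xi$ of $x_{t'}$ in the box. With (2), this contradicts the chosen witness for $jt$. The same argument applies to $H_j$.

So the two edges in direction $t$ belong to different functions. One function then has both lower edges and the other has both upper edges, which is (S2).

Finally, consider a conflict $(i,j;\{t,t'\})$, and suppose $H_i,H_j$ are both nonconstant on one $\{t,t'\}$-face. Take the context given by this face, with all other leaves set to $1$. Its graph joins each of $i,j$ to $\{t,t'\}$.

It also contains the edge $tt'$. Indeed, the $tt'$-difference across the face is nonnegative when the AND leaf on $\{t,t'\}$ is $0$. Setting that leaf to $1$ adds the $tt'$-difference of its function, which is positive by (S2).

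Thus $i$ and $j$ are connected, contrary to requirement 4. The restrictions of the $H_j$ to the corners form a solution. ∎

The next construction forces one choice at each point of an exponentially large antichain. Let $Q,R\subseteq T$ be disjoint, with $|Q|=2d$ and $R\ne\varnothing$. Put $U=Q\cup R$ and $N=|U|$.

A *selector on $(Q,R)$* is a leaf $\sigma$ with its own auxiliary leaves $\theta_1,\dots,\theta_N$, all of scope $U$, and these conflicts for all $F\subseteq U$ of the stated size:

- $(\theta_i,\theta_j;F)$ for $i\ne j$ and $|F|=1$;
- $(\theta_i,\theta_j;F)$ for $|i-j|\ge2$ and $|F|=2$;
- $(\sigma,\theta_i;F)$ for $|F|=1$, when $i\le d$ or $i>N-d$.

Write $|w|$ for the number of ones in $w$.

**Lemma 8.**

(a) In every solution, $H_\sigma(w,\mathbf 0_R)<H_\sigma(w,\mathbf 1_R)$ for all $w\in\{0,1\}^Q$ with $|w|=d$.

(b) Let $\rho$ be any map from these $w$ to $R$. The functions
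$$H_{\theta_i}(x)=\mathbf 1[\,|x_U|\ge i\,],\qquad H_\sigma(x)=\begin{cases}0,&|x_Q|<d,\\ x_{\rho(x_Q)},&|x_Q|=d,\\ 1,&|x_Q|>d\end{cases}$$
are nondecreasing and nonconstant, and they respect the selector's conflicts.

*Proof.* (a) A maximal chain in $\{0,1\}^U$ has $N$ edges. Each of the $N$ auxiliary functions rises on at least one of them, and no two rise on the same edge. This labels the edges bijectively by $1,\dots,N$.

Consecutive edges lie in a common square, so their labels differ by one. The labels therefore occur in increasing or decreasing order. In either case $H_\sigma$ is constant on the first $d$ edges and on the last $d$ edges. Choose the chain through $(w,\mathbf 0_R)$ and $(w,\mathbf 1_R)$. Since $H_\sigma$ rises somewhere, it rises between these two points.

(b) Monotonicity and nonconstancy are immediate. An edge meets only one threshold, and a square meets only two consecutive ones. Also $H_\sigma=0$ when $|x_U|\le d$, and $H_\sigma=1$ when $|x_U|\ge N-d$. This verifies the third family of conflicts. ∎

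*Proof of Theorem 3(b).* We begin with membership in NEXP. Suppose a law in $\mathcal P(V)$ meets requirements that include $q$ dependences. For each dependence, choose a context, a path and a witness for every edge of the path. These use at most $2q|V|$ values of each coordinate.

Restrict $f$ to the grid of these values, or to one point if $q=0$, and renormalize. Restriction creates no edge in any $\Gamma_z$ and keeps the chosen paths. By Lemma 4, all requirements still hold.

So a grid of exponential size suffices; for $\mathcal B$ the grid is $\{0,1\}^V$. Guess the grid and which differences vanish. Use linear programming to test for an $f$ with those differences zero and all others at least one. Scaling $f$ shows that this loses no generality. Then check the requirements by Lemma 4. All this takes exponential time.

For hardness we use dependency quantified Boolean formulas. An instance consists of a Boolean formula $\varphi(\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_m)$ and sets $D_1,\dots,D_m\subseteq[n]$. It is *true* if there are Boolean functions $\zeta_k=\zeta_k(\xi_{D_k})$ satisfying $\varphi$ for every $\xi$. Deciding truth is NEXP-complete [15].

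By adding existential variables for subformulas, each depending on all of $\xi$, we may assume that $\varphi$ is in conjunctive normal form. We may also assume that $m\ge1$, that clauses are nonempty, and that no clause mentions a variable twice.

Let $T$ consist of $g_i,g_i',c_i$ for $i\le n$ and $r_k,s_k$ for $k\le m$. Call the coordinates $c_i,r_k,s_k$ *probes*. For $D\subseteq[n]$, put $Q_D=\{g_i,g_i':i\in D\}$.

Include all pair leaves, and name the two on $\{g_i,c_i\}$ as $a_i,b_i$. For each $k$, add a selector $\alpha_k$ on $(Q_{D_k},\{r_k,s_k\})$. Give each literal a probe and a *guard* leaf:

| literal | $\xi_i$ | $\neg\xi_i$ | $\zeta_k$ | $\neg\zeta_k$ |
|---|---|---|---|---|
| probe | $c_i$ | $c_i$ | $s_k$ | $r_k$ |
| guard | $a_i$ | $b_i$ | $\alpha_k$ | $\alpha_k$ |

For each clause $\kappa$, add a selector $\beta_\kappa$ on $(Q_{[n]},R_\kappa)$, where $R_\kappa$ is the set of probes of its literals. For each of these literals, add the conflict $(\beta_\kappa,\text{guard};\{\text{probe}\})$. The resulting system has polynomial size.

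*A true instance gives a $\{0,1\}$-valued solution.* Use the functions OR and AND for all pair leaves, with $a_i$ the OR and $b_i$ the AND. At any point $x$ of the cube, read $\xi_i=x_{g_i}$.

Use Lemma 8(b) for the selectors. Let $\alpha_k$ select $r_k$ when $\zeta_k(\xi_{D_k})$ is true, and $s_k$ otherwise. Let $\beta_\kappa$ select the probe of a true literal of $\kappa$.

The guard of a true literal is then constant in the direction of that literal's probe. For $a_i,b_i$ this follows from the definitions of OR and AND. For $\alpha_k$ it holds because, with the nonprobe coordinates fixed, its function is either constant or equal to the other probe.

The function of $\beta_\kappa$ can rise along a probe only if that probe is the selected one. Different literals of $\kappa$ have different probes, so all remaining conflicts are respected.

*Any solution makes the instance true.* Fix $\xi$. By (S2), each of $a_i,b_i$ rises in direction $c_i$ at exactly one value of $x_{g_i}$. Choose $x_{g_i}$ so that the guard of the false literal among $\xi_i,\neg\xi_i$ rises there, and put $x_{g_i'}=1-x_{g_i}$. These two values depend only on $\xi_i$.

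Keep these coordinates fixed. Raise the probes from $0$ to $1$ one at a time, in an order independent of $\xi$. By Lemma 8(a), every selector rises at some step.

Declare $\zeta_k$ true exactly when $\alpha_k$ rises at the step $r_k$. By the scope of $\alpha_k$, this value depends only on $\xi_{D_k}$. If $\zeta_k$ is false, then $\alpha_k$ rises at the step $s_k$. Hence the guard of every false literal rises at the step of that literal's probe.

For each clause $\kappa$, the selector $\beta_\kappa$ rises at the probe of one of its literals. By the corresponding conflict, that literal's guard does not rise at this step. The literal is therefore true, and so $\varphi$ holds.

Lemma 7 now gives a polynomial reduction. True instances are realized in $\mathcal B(V)$, and false instances are not realized even in $\mathcal P(V)$. This proves hardness for both classes. ∎

## 7 A counterexample on the boundary

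Theorem 1 does not extend to the closed edge model of [1]. On $V=\{1,2,3,4\}$, consider the implication
$$1\perp3\mid2,\qquad 1\perp3\mid4,\qquad 2\perp4\mid\{1,3\}\qquad\Longrightarrow\qquad 1\perp3.\tag{3}$$
It holds for graphs. The first two premises force any path from $1$ to $3$ through both $2$ and $4$. Such a path uses the edge $24$, which the third premise forbids. By Theorem 1, (3) holds throughout $\mathcal P(V)$.

Now take the uniform law on the six binary points satisfying
$$x_1\le x_2\le x_3,\qquad x_1\le x_4\le x_3 .$$
Its support is a sublattice, so the law is MTP₂. It has finite factors on the four-cycle, so by [1] it is a limit of positive attractive Ising laws on that cycle. All of those laws are faithful, by Section 4.

The value $x_2=0$ forces $x_1=0$, and $x_2=1$ forces $x_3=1$. Hence $1\perp3\mid2$, and likewise $1\perp3\mid4$. The factorization gives $2\perp4\mid\{1,3\}$. But $X_1$ and $X_3$ are nonconstant with $X_1\le X_3$, so they are dependent.

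This law violates (3), even though its support is connected by single-coordinate changes. Its model is therefore not an intersection of graph models. Nor is it a limit of strictly positive binary MTP₂ laws satisfying the three premises of (3), since all such laws have $1\perp3$.

**Disclosure.** This paper was written by an AI system. Its proofs use no computer calculation and have not been refereed or formally verified.

## References

[1] The source note for this paper: an unrefereed preprint on the closure of binary MTP₂ edge models, answering Conjecture 1 of Lauritzen's 2022 problem statement. Author and title were not given in the copy used.

[2] S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth and P. Zwiernik. Total positivity in Markov structures. *Ann. Statist.* 45 (2017), 1152–1184. Numbering follows arXiv:1510.01290.

[3] K. Sadeghi. Faithfulness of probability distributions and graphs. *J. Mach. Learn. Res.* 18 (2017). arXiv:1701.08366.

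[4] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.* 10 (1980), 467–498.

[5] C. M. Newman. Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability*, IMS, 1984, 127–140.

[6] J. Pearl and A. Paz. Graphoids: a graph-based logic for reasoning about relevance relations. In *Advances in Artificial Intelligence II*, North-Holland, 1987.

[7] C. Boutilier, N. Friedman, M. Goldszmidt and D. Koller. Context-specific independence in Bayesian networks. In *Proc. UAI*, 1996.

[8] S. Lauritzen, C. Uhler and P. Zwiernik. Total positivity in exponential families with application to binary variables. *Ann. Statist.* 49 (2021). arXiv:1905.00516.

[9] M. Studený. Conditional independence relations have no finite complete characterization. In *Trans. 11th Prague Conference on Information Theory*, Kluwer, 1992.

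[10] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inform. Theory* 69 (2023).

[11] L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

[12] S. Sullivant. Gaussian conditional independence relations have no finite complete characterization. *J. Pure Appl. Algebra* 213 (2009), 1502–1506.

[13] M. Niepert, D. Van Gucht and M. Gyssens. On the conditional independence implication problem: a lattice-theoretic approach. In *Proc. UAI*, 2008. arXiv:1408.2030.

[14] J. Opatrny. Total ordering problem. *SIAM J. Comput.* 8 (1979), 111–114.

[15] G. Peterson, J. Reif and S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Comput. Math. Appl.* 41 (2001), 957–992.
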